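# How Far Can Side Effects Reach at No Cost? Universally Optimal Designs for Long-range Interference in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blocks with a two-dimensional layout, side effects from the four adjacent plots need not reduce the information on direct effects. This paper asks how far side effects can reach before this fails, when every displacement has its own side effect parameters. We work with approximate designs and type-H covariance. Consider $t\le ab$ treatments, $a\times b$ blocks with $a\le b$, and a monotone neighborhood, such as a disc or a rectangle. No information is lost if the average plot has at least $C(t+b/a)$ plots beyond its reach, where $C$ is an absolute constant. Some is lost if it has fewer than $t/6$. We also determine the optimal information up to an absolute factor. For an $a\times a$ block and a Euclidean range that is $k$ short of the diameter, the threshold for zero loss is at $k$ of order $t^{1/4}a^{1/2}$, while the loss is asymptotically negligible exactly when $k/a^{1/3}\to\infty$.

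## 1 Introduction

A treatment applied to one plot of a block often affects other plots. Including such side effects in the model removes bias, but may reduce the precision with which direct effects are estimated. For one-dimensional blocks without guard plots, optimal designs were obtained by Kunert and Martin (2000), Kunert and Mersmann (2011) and Zheng (2015), using the method of Kushner (1997). Hedayat, Xu and Zheng (2017) treated $a\times b$ blocks with a common side effect from the four adjacent plots. Their Theorem 4 implies that for $t\le ab-2$ treatments, the optimal information is the same as if there were no side effects at all. Theorem 6 of Zheng (2015) is the one-dimensional counterpart, and the underlying orthogonality goes back to the strongly balanced crossover designs of Cheng and Wu (1980).

It is natural to ask how much interference can be removed for free in this way. There is a limit: if every plot affects every other plot, direct effects are not estimable under any design. Watson et al. (2026) note a related aliasing in spatial trials. Side effects at larger distances have been studied for total effects in circular binary blocks by Ai, Ge and Chan (2007), but we know of no work that locates the limit. We show that it lies close to the diameter of the block, even if each displacement has its own unknown side effects. In a square block, a monotone neighborhood costs nothing once the average plot has a sufficiently large constant multiple of $t$ plots beyond its reach, and this order is best possible. The designs are unusual: they are nearly balanced locally, except in far-apart regions that receive opposite excesses of treatments.

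The rest of the paper is arranged as follows. Section 2 sets up the model. Section 3 characterizes the absence of loss and derives a necessary condition. Section 4 gives an explicit construction, solves an extreme case exactly, and states the general sufficient condition. Section 5 determines the order of the optimal information for all monotone neighborhoods. Section 6 contains examples, and the two longer proofs are in the appendix.

## 2 Notations and formulations

Write $[m]=\{1,\dots,m\}$. There are $t\ge2$ treatments and $n$ blocks, each with plot set $\Lambda=[a]\times[b]$, where $a\le b$ and $p=ab\ge2$. Let $D=\{h\in\mathbb Z^2\setminus\{0\}:|h_1|<a,\ |h_2|<b\}$ be the set of displacements. A *neighborhood* is a set $H\subset D$ with $H=-H$. It is *monotone* if $h\in H$, $h'\in D$, $|h'_1|\le|h_1|$ and $|h'_2|\le|h_2|$ imply $h'\in H$. The response on plot $v$ of block $\ell$ is

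$$Y_{v\ell}=\mu+\beta_\ell+\tau_{d(v,\ell)}+\sum_{h\in H:\ v+h\in\Lambda}\gamma^h_{d(v+h,\ell)}+\varepsilon_{v\ell}.\tag{1}$$

Here $d(v,\ell)$ is the treatment assigned, $\beta_\ell$ is a block effect, $\tau$ is the vector of direct effects, and the vectors $\gamma^h\in\mathbb R^t$ are unrelated nuisance parameters. The model of Hedayat, Xu and Zheng (2017) has $H=\{(\pm1,0),(0,\pm1)\}$ and all $\gamma^h$ equal.

We assume that the errors have mean zero and covariance $I_n\otimes\Sigma$, with $\Sigma$ positive definite and of type H, that is, $\Sigma=cI_p+z1_p'+1_pz'$. Such a $\Sigma$ only rescales the information matrix (Kushner, 1997), so we take $\Sigma=I_p$.

An *array* is a map $s:\Lambda\to[t]$. Let $T$ be its $p\times t$ incidence matrix, $T_v$ the row of plot $v$, and $f$ its vector of replications. Let $K_h$ be the $p\times p$ matrix whose $(v,w)$ entry is 1 if $w=v+h$ and 0 otherwise. Put $B_m=I_m-J_m/m$, where $J_m$ is the matrix of ones. A *measure* $\xi$ is a probability distribution on arrays, and $E$ denotes expectation under it. The information matrix for $\tau$ per block is a Schur complement, and equals the Loewner minimum

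$$C_\xi=\min_{(\Gamma_h)}E\Big(T+\sum_{h\in H}K_hT\Gamma_h\Big)'B_p\Big(T+\sum_{h\in H}K_hT\Gamma_h\Big)\tag{2}$$

over $t\times t$ matrices $\Gamma_h$. An exact design whose arrays occur in the proportions $\xi$ has information matrix $nC_\xi$.

A measure is *symmetric* if it is invariant under relabeling of the treatments. By (2), $C_\xi1_t=0$ and $\operatorname{tr}C_\xi$ is concave in $\xi$. Hence $y(H)=\max_\xi\operatorname{tr}C_\xi$ is attained by a symmetric measure. That measure has $C_\xi=y(H)B_t/(t-1)$, and it is universally optimal by Kiefer (1975).

As in Kushner (1997), a symmetric measure satisfies

$$\operatorname{tr}C_\xi=\min_{X\in\mathcal X}E\|B_pXTB_t\|^2,\qquad \mathcal X=\Big\{I_p+\sum_{h\in H}x_hK_h:\ x_h\in\mathbb R\Big\},\tag{3}$$

where $\|\cdot\|$ is the Frobenius norm. To see this, multiply (2) by $B_t$ on both sides and take the trace. The objective is convex and invariant under simultaneous conjugation of the $\Gamma_h$ by permutation matrices. It therefore has a minimizer with $\Gamma_hB_t=x_hB_t$.

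Without side effects the optimal trace is $y_0=y(\emptyset)=\max_s(p-|f|^2/p)$. The maximum is attained exactly on the set $\mathcal Q^*$ of arrays whose replications differ by at most one. Averaging over all arrays, and using $|f|^2\ge p^2/t$, gives

$$(p-1)(1-1/t)\le y_0\le p(1-1/t).\tag{4}$$

Also $y_0/p\ge1-\lceil p/t\rceil/p\ge1/3$. We study the fraction of information retained, $\mathcal E(H)=y(H)/y_0\le 1$, and call $H$ *free* if $\mathcal E(H)=1$.

Two distinct plots $v,w$ are *remote* if $w-v\notin H$. Two sets are remote if every plot of one is remote from every plot of the other. Let $M$ be the indicator matrix of remote pairs, so that $J_p-M\in\mathcal X$. With $m_v$ the number of plots remote from $v$, define

$$F=\sum_vm_v,\qquad G=\sum_vm_v^2.$$

## 3 The condition for no loss of information

Let $u_v=T_v-f/p$ be row $v$ of $B_pT$, and put

$$\rho_\xi(h)=E\sum_{v:\ v,\,v+h\in\Lambda}\langle u_v,T_{v+h}\rangle .$$

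**Lemma 1.** *$H$ is free if and only if some measure $\xi$ on $\mathcal Q^*$ has $\rho_\xi(h)=0$ for all $h\in H$. In that case, averaging $\xi$ over all relabelings of the treatments gives a universally optimal measure.*

*Proof.* Relabeling changes neither $\rho_\xi$ nor $\mathcal Q^*$, so it suffices to consider symmetric measures. Since $B_pTB_t=B_pT$, the objective in (3) equals $E(p-|f|^2/p)+2\sum_hx_h\rho_\xi(h)$ plus a nonnegative quadratic form in $x$. Its minimum is $y_0$ exactly when the constant term is $y_0$ and the linear term vanishes. ∎

The optimal measure of Lemma 1 attains the bound for the model without side effects. It therefore stays universally optimal when displacements are dropped from $H$ or when some of the $\gamma^h$ are equated. The equations have rational coefficients, so a free neighborhood also admits an exact design with no loss for some $n$. We do not try to minimize $n$.

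For $t=2$ and even $p$, the lemma asks for $\pm1$ arrays whose aperiodic autocorrelations cancel on $H$. This is the defining property of complementary and Z-complementary sets; see Tseng and Liu (1972) and Ghosh, Majhi and Paul (2023). Here each array must also have sum zero, which is what limits $H$.

**Theorem 1.** *If $H$ is free, then $F\ge py_0/\lceil p/t\rceil$. In particular, $F/p\ge t-1$ when $t$ divides $p$, and $F/p\ge t/6$ whenever $t\le p$.*

*Proof.* Take $\xi$ as in Lemma 1. Since $\sum_vu_v=0$, we have $E\sum_{v,w}\langle u_v,T_w\rangle=0$. The terms with $v=w$ contribute $y_0$, and those with $w-v\in H$ contribute zero. Each of the other $F$ terms is at least $-\lceil p/t\rceil/p$. This proves the first claim. The others follow from $y_0=p(1-1/t)$ when $t\mid p$, and from $y_0\ge p/3$ and $\lceil p/t\rceil\le2p/t$ when $t\le p$. ∎

## 4 Neighborhoods that cost nothing

All our measures are built in the same way. Fix the replication vector $f$ of an array in $\mathcal Q^*$, and put $\phi=f/p$ and $\sigma^2=1-|\phi|^2=y_0/p$. Partition $\Lambda$ into *tiles* of at least two plots. Choose random nonnegative integer vectors $n_A\in\mathbb Z^t$, one for each tile $A$, such that

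$$1_t'n_A=|A|,\qquad\sum_An_A=f,\qquad En_A=|A|\phi.\tag{5}$$

Given these counts, arrange the treatments uniformly at random within each tile, independently across tiles. Write $U_A=n_A-|A|\phi$. For sets $A,A'$, let $r_{A,A'}(h)=|\{v\in A:v+h\in A'\}|$ and $r_A=r_{A,A}$. Note that $r_A$ is unchanged when $A$ is translated, and that $r_{A,A'}$ vanishes on $H$ when $A$ and $A'$ are remote.

**Lemma 2.** *The measure just described is supported on $\mathcal Q^*$, and on $D$ it satisfies*

$$\rho_\xi=\sum_A\frac{E|U_A|^2-\sigma^2|A|}{|A|(|A|-1)}\,r_A+\sum_{A\ne A'}\frac{E\langle U_A,U_{A'}\rangle}{|A||A'|}\,r_{A,A'},\tag{6}$$

*where the second sum is over ordered pairs of tiles.*

*Proof.* Every array in the support has replication vector $f$. We have $ET_v=\phi$, so $Eu_v=0$, $E|u_v|^2=\sigma^2$ and $E\langle u_v,T_w\rangle=E\langle u_v,u_w\rangle$. Within a tile the $u_v$ are exchangeable with sum $U_A$, which gives the first coefficient. Given the counts, different tiles are independent and $u_v$ has mean $U_A/|A|$ for $v\in A$, which gives the second. ∎

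From now on, $\omega\in\{0,1,-1\}^t$ is a fixed vector with $\lfloor t/2\rfloor$ entries of each sign.

**Theorem 2.** *Suppose that $\Lambda$ is partitioned into translates of one rectangle with $N$ plots, that $t\mid N$, and that two of these tiles are remote. Then $H$ is free provided that*

$$\pi:=\frac{t(t-1)p}{4\lfloor t/2\rfloor N^2}\le1 .$$

*Proof.* With probability $1-\pi$, give every tile the counts $(N/t)1_t$. With probability $\pi$, do the same except that the two remote tiles receive $(N/t)(1_t+\omega)$ and $(N/t)(1_t-\omega)$, in random order. The second sum in (6) vanishes on $H$. All tiles have the same $r_A$, and

$$\sum_AE|U_A|^2=4\pi\lfloor t/2\rfloor N^2/t^2=\sigma^2p .$$

So the first sum vanishes too, and Lemma 1 applies. ∎

This construction is best possible when only the first and last rows are remote.

**Theorem 3.** *Let $a\ge3$, $t\mid p$ and $H=\{h\in D:|h_1|\le a-2\}$. Then $H$ is free if and only if*

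$$t\mid b\qquad\text{and}\qquad 4\lfloor t/2\rfloor\,b\ge t(t-1)\,a .$$

*Proof.* For sufficiency, apply Theorem 2 with the rows as tiles.

For necessity, take $\xi$ as in Lemma 1, and let $U_i$ be the sum of the $u_v$ in row $i$. Since $f/p=1_t/t$, we have $\langle u_v,T_w\rangle=\langle u_v,u_w\rangle$. Summing $\rho_\xi(h)=0$ over the displacements with $h_1=0$ gives $\sum_iE|U_i|^2=y_0$. Summing over all of $H$ and using $\sum_iU_i=0$ gives $2E\langle U_1,U_a\rangle=-y_0$. Adding these, we get

$$E|U_1+U_a|^2+\sum_{1<i<a}E|U_i|^2=0 .$$

Thus $U_2=0$ almost surely, which forces $t\mid b$. Also $U_1=-U_a$, so the entries of $U_1$ lie in $[-b/t,b/t]$ and sum to zero. The vertices of this polytope are the permutations of $(b/t)\omega$. Hence $ab(1-1/t)=2E|U_1|^2\le4\lfloor t/2\rfloor b^2/t^2$. ∎

In Theorem 3 we have $F=2b^2$. When $t$ is even and divides $b$, the condition is exactly $F/p\ge t-1$, so the bound in Theorem 1 is sharp.

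Our main result is a converse to Theorem 1 that holds for every monotone neighborhood and needs no divisibility assumption. Its proof is in the appendix.

**Theorem 4.** *Every monotone neighborhood with $F/p\ge2^{36}(t+b/a)$ is free.*

Neither term can be dropped. Theorem 1 shows this for $t$. For $b/a$, take $t=2$, $a=4$ and $b$ odd in Theorem 3: the neighborhood is not free, although $F/p=2b/a$ is arbitrarily large. The constant has not been optimized, and it makes Theorem 4 a statement about very large blocks. For blocks of practical size one should use Theorem 2.

## 5 The loss beyond the threshold

The absence of loss is governed by $F$. The order of the information retained is governed by $G$.

**Theorem 5.** *(i) Every monotone neighborhood satisfies*

$$2^{-23}\min(1,G/p)\le\mathcal E(H)\le\min\big(1,G/(p-1)\big).$$

*(ii) Along any sequence of $(a,b,t,H)$ with $H$ monotone and $p\to\infty$, we have $\mathcal E(H)\to1$ if and only if $G/p\to\infty$.*

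The proof is in the appendix. We now translate Theorems 1, 4 and 5 into ranges. Below, $c$, $C$ and the constants implied by $\asymp$ are positive and absolute.

**Corollary 1.** *Let $a=b$ and $t\le a^2$, and let $k$ be an integer with $1\le k\le a-1$.*

*(i) Let $H$ consist of the displacements of Euclidean length at most $\sqrt2(a-1)-k$, or of those with $|h_1|+|h_2|\le2(a-1)-k$. Then $H$ is free if $k\ge Ct^{1/4}a^{1/2}$, and is not free if $k<ct^{1/4}a^{1/2}$. Moreover $\mathcal E(H)\asymp\min(1,k^6/a^2)$. As $a\to\infty$, $\mathcal E(H)\to1$ if and only if $k/a^{1/3}\to\infty$.*

*(ii) Let $H=\{h\in D:\max(|h_1|,|h_2|)\le a-1-k\}$. Then $H$ is free if $k\ge C\sqrt t$, and is not free if $k<c\sqrt t$.*

*Proof.* (i) For $0\le i,j\le a-1$, the length of $(a-1-i,a-1-j)$ falls short of the diameter by at most $i+j$ and by at least $(\sqrt2-1)\max(i,j)$. This holds in either norm, by the triangle inequality and convexity. Hence opposite corner squares of side $\lceil k/4\rceil$ are remote, and every remote pair lies in opposite corner squares of side $3k$. Thus $F\asymp k^4$ and $G\asymp k^6$.

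(ii) Here $F=p^2-(p-k(k+1))^2\asymp k^2p$.

Now apply Theorems 1, 4 and 5. ∎

Between the two thresholds in part (i), the choice of design is decisive. Suppose $t\mid p$, and consider complete randomization, the uniform measure on $\mathcal Q^*$. It has $E(TB_tT')=y_0B_p/(p-1)$, so taking $X=J_p-M$ in (3) gives $\operatorname{tr}C_\xi/y_0\le F/(p-1)$. When $a^{1/3}\ll k\ll a^{1/2}$, complete randomization therefore retains a vanishing fraction of the information, while an optimal design retains almost all of it.

## 6 Examples

**Example 1.** Let $(a,b,t)=(6,8,4)$, the size in Example 3 of Hedayat, Xu and Zheng (2017). Theorem 2 with $6\times2$ tiles gives $\pi=1/2$. In half of the blocks, every tile contains each treatment three times. In the other half, the two outer tiles use complementary pairs of treatments, as in

$$\left[\begin{array}{cc|cc|cc|cc}1&2&3&1&4&2&3&3\\2&2&4&2&1&1&4&3\\1&1&2&3&3&4&4&4\\2&1&1&4&2&3&3&4\\1&2&4&1&3&1&4&3\\2&1&3&2&2&4&3&4\end{array}\right].$$

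Take the measure that is uniform within each of the two kinds. It is universally optimal, with no loss, when all 98 displacements with $|h_2|\le4$ have their own side effects.

**Example 2.** Let $(a,b,t)=(4,4,2)$, and let $H$ consist of the 34 displacements with $|h_1|\le2$, out of 48 in all. Code the treatments as $\pm1$, and put

$$g_0=(+,+,+,+),\quad g_1=(+,-,+,-),\quad g_2=(+,+,-,-),\quad g_3=(+,-,-,+).$$

Take the eight arrays with rows $\epsilon_1g,\ \epsilon_2g',\ \epsilon_1\epsilon_2g',\ -\epsilon_1g$, where $\epsilon_1,\epsilon_2=\pm1$ and $(g,g')$ is $(g_0,g_1)$ or $(g_2,g_3)$. Each array has sum zero, and so does each plot position across the arrays. The autocorrelations of $g_0,\dots,g_3$ sum to zero at every nonzero shift. Products between different rows cancel over the signs, except for rows 1 and 4, which are remote. So the treatment contrast is orthogonal to all block and side effects. This exact design with $n=8$ is universally optimal and loses nothing.

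## 7 Appendix

Lemma 3 describes the remote pairs of a monotone neighborhood by a list of rectangles, and is used in both proofs. Lemma 4 is a rounding device that replaces the divisibility assumption of Theorem 2. We assume $H\ne D$. If $H=D$, then $F=G=0$ and $X=J_p$ in (3) gives $\mathcal E(H)=0$, in agreement with both theorems.

Let $H$ be monotone, and define

$$\Omega=\{(x,y)\in[a]\times[b]:(a-x,b-y)\in D\setminus H\}.$$

This set is closed under decreasing either coordinate. Write $\bar w=(a+1-w_1,b+1-w_2)$. Then

$$(v_1+w_1-1,\ v_2+w_2-1)\in\Omega\ \Longrightarrow\ v\text{ and }\bar w\text{ are remote},\tag{7}$$

and the converse holds when $\bar w\ge v$ coordinatewise.

Among the points of $\Omega$ with both coordinates in $\{1,2,4,\dots\}$, let $(a_i,b_i)$, $1\le i\le L$, be the maximal ones. Order them so that $a_1<\dots<a_L$ and $b_1>\dots>b_L$, and put $N_i=a_ib_i$. Clearly $L\le1+\log_2p$.

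**Lemma 3.** *There are sets $V_i,W_i\subset\Lambda$ such that $V_i$ and $W_i$ are remote, the $W_i$ are disjoint, $|V_i|\ge N_i/4$ and $|W_i|\ge N_i/8$. Moreover,*

$$F\le16\sum_iN_i^2,\qquad2^{-7}\sum_iN_i^3\le G\le2^{12}\sum_iN_i^3 .$$

*Proof.* Let $V_i=[\lceil a_i/2\rceil]\times[\lceil b_i/2\rceil]$. Let $W_i$ be the image under $w\mapsto\bar w$ of

$$\big([\lfloor a_i/2\rfloor+1]\setminus[\lfloor a_{i-1}/2\rfloor+1]\big)\times[\lfloor b_i/2\rfloor+1],$$

with nothing removed when $i=1$. The stated properties follow from (7) and $a_{i-1}\le a_i/2$. They give $G\ge\sum_i|W_i||V_i|^2\ge2^{-7}\sum_iN_i^3$.

The rectangles $R_i=[2a_i-1]\times[2b_i-1]$ cover $\Omega$. Hence $F\le4\sum_{(x,y)\in\Omega}xy\le16\sum_iN_i^2$.

If $\bar w\ge v$ is remote from $v$, then $v$ and $w$ lie in a common $R_i$. So there are at most $\sum_i4N_i1_{R_i}(v)$ such plots. The other three quadrants are mirror images, and therefore

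$$G\le256\sum_{i,j}N_iN_j|R_i\cap R_j|.$$

For $i\le j$ we have $|R_i\cap R_j|\le4a_ib_j\le4\cdot2^{i-j}N_j$ and $N_iN_j^2\le(N_i^3+2N_j^3)/3$. Summing the geometric series gives $G\le3072\sum_iN_i^3$. ∎

**Lemma 4.** *Suppose that every tile has at least $28t$ plots, and that the tiles are the vertices of a tree of maximum degree at most 7. Let $z_A\in\mathbb R^t$ be random vectors with mean zero, $1_t'z_A=0$, $\sum_Az_A=0$, and entries at most $|A|/(4t)$ in absolute value. Then there are counts satisfying (5), and numbers $\eta_e\in[0,t/4]$ indexed by the edges, such that*

$$E|U_A|^2=E|z_A|^2+\sum_{e\ni A}\eta_e,\qquad E\langle U_A,U_{A'}\rangle=E\langle z_A,z_{A'}\rangle-\eta_{AA'}\quad(A\neq A'),$$

*where $\eta_{AA'}=0$ if $AA'$ is not an edge.*

*Proof.* We use systematic rounding (Madow, 1949). Given $\zeta\in\mathbb R^t$ with integer sum, take $\theta$ uniform on $[0,1)$ and replace $\zeta_j$ by

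$$\lfloor\zeta_1+\dots+\zeta_j+\theta\rfloor-\lfloor\zeta_1+\dots+\zeta_{j-1}+\theta\rfloor .$$

The sum is preserved. Each new entry is $\lfloor\zeta_j\rfloor$ or $\lceil\zeta_j\rceil$ and has mean $\zeta_j$, so its variance is at most $1/4$.

Root the tree. For each edge $e$, round the sum of $|A|\phi+z_A$ over the tiles below $e$. Do this independently for different edges, given the $z_A$, and let $\delta_e$ be the rounding error. Put

$$n_A=|A|\phi+z_A+\delta_{e(A)}-\sum_{e\text{ from }A\text{ to a child}}\delta_e,$$

where $e(A)$ joins $A$ to its parent, and this term is absent at the root. Then $n_A$ is a difference of integer vectors, since the sum at the root is $f$. The entries of $\phi$ are at least $1/(2t)$, so those of $n_A$ are at least $|A|/(4t)-7\ge0$. Conditions (5) are immediate. The $\delta_e$ are uncorrelated with each other and with the $z_A$, which gives the formulas with $\eta_e=E|\delta_e|^2$. ∎

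**Proof of Theorem 4.** In (6), a nearly balanced tile $A$ contributes a negative multiple of $r_A$. Two remote translates of $A$ with opposite excesses contribute a positive multiple. Placing these translates requires a new tiling, whose own tiles must be compensated in turn. We close this cycle with the stationary distribution of a Markov chain. All the rectangles of Lemma 3 that are large enough are used at once.

*Step 1: discarding small rectangles.* Put $C_0=2^{29}$. By Lemma 3 and the hypothesis, $\sum_iN_i^2\ge8C_0(tp+b^2)$. The indices with $\min(a_i,b_i)<64$ contribute at most $2^{12}b^2$ to this sum. The indices with $N_i^2<C_0tp\max(a_i/a,b_i/b)$ contribute at most $4C_0tp$, because $\sum a_i\le2a$ and $\sum b_i\le2b$.

Discard both kinds, and renumber the rest as $1,\dots,L$. We still have $\sum_iN_i^2\ge C_0tp$. With $\lambda_i=N_i^2/\sum_jN_j^2$, it follows that

$$N_i^2\ge C_0\,tp\,\max(\lambda_i,\ a_i/a,\ b_i/b).\tag{8}$$

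In particular $a_1^2\ge C_0ta/b$ and $b_L^2\ge C_0tb/a$, so $a_1b_L\ge C_0t$. Define the even integers $\alpha_i=a_i/32$ and $\beta_i=b_i/32$, and put

$$N_0=\alpha_1\beta_L/2\ge2^{18}t .$$

*Step 2: the fixed tiles.* Cut $\Lambda$ into $3L$ horizontal strips. From top to bottom these are upper strips of types $1,\dots,L$, middle strips of types $1,\dots,L$, and lower strips of types $L,\dots,1$. The upper and lower strips of type $i$ have height $4\alpha_i$. Altogether the upper and lower strips use at most $16\alpha_L\le a/2$ rows. The number of remaining rows lies between $\sum\alpha_i$ and $\sum(\alpha_i+\lceil a\lambda_i\rceil)$. So the middle strip of type $i$ can be given a height between $\alpha_i$ and $2\alpha_i+a\lambda_i$.

The two *ports* of type $i$ are the first $8\beta_i$ columns of the upper strip of type $i$ and the last $8\beta_i$ columns of the lower one. Note that $8\beta_i\le b/4$. Cut the rest of each strip of type $i$ by a grid into rectangular *cells*, with heights in $[\alpha_i,2\alpha_i)$ and widths in $[\beta_i,2\beta_i)$. The upper port and the adjacent cells of its strip lie in $[8\alpha_i]\times[10\beta_i]$. By (7), they are remote from the lower port of the same type.

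In every strip except the last, mark the plot in the bottom row and in column $\lceil b/2\rceil$. This column meets no port. From the cell containing the marked plot, remove an $\alpha_1\times(\beta_L/2)$ rectangle containing that plot, and call it a *bridge*. What is left is still called a cell. Every cell of type $i$ keeps at least $\alpha_i\beta_i/2$ plots. The cells and bridges are tiles, of the same type as their strip.

*Step 3: the variable tiles.* Let $Q_i=[4\alpha_i]\times[4\beta_i]$. Let $\mathcal S_i$ consist of the empty set and all subsets of $Q_i$ with at least $N_0$ points. A *state* is a tuple $S=(S_1,\dots,S_L)$ with $S_i\in\mathcal S_i$.

Given a state, place a translate of $S_i$ in the middle $4\beta_i$ columns of each port of type $i$. If $S_i\ne\emptyset$, these two translates are the *active* tiles of type $i$. What remains of the left and right halves of a port forms two further tiles of type $i$, each with at least $8\alpha_i\beta_i$ plots. We now have a partition of $\Lambda$ in which every tile of type $i$ is a translate of a nonempty member of $\mathcal S_i$.

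Join the tiles by edges of two kinds.

- *Short edges* join neighboring cells in the grid of a strip. They also join each bridge to its own cell, and to the cell that originally contained the plot just below its marked plot.
- *Long edges* join each tile in the upper port of type $i$ to each tile in the lower port of type $i$. For each $i$, one more long edge joins a tile of the lower port to a cell of the upper strip adjacent to the upper port.

This graph is connected and has maximum degree at most 7. Keep a spanning tree. The ends of a long edge are remote. Every short edge has an end that is a cell, of type $i$ say, such that the union of the two ends fits in a translate of $Q_i$. Assign the edge to such a cell and give it type $i$.

*Step 4: the measure of a state.* On the two active tiles of type $i$, let $z_A$ take the opposite values

$$\pm\sqrt{|S_i|(|S_i|-1)}\;\omega/(4t),$$

in random order and independently for different $i$. Put $z_A=0$ on all other tiles. Lemma 4 gives counts, and hence a measure $\xi_S$ on $\mathcal Q^*$.

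In (6), cross terms between remote tiles vanish on $H$, and active tiles of different types are uncorrelated. For short edges use $r_{A,A'}+r_{A',A}=r_{A\cup A'}-r_A-r_{A'}$. We obtain, on $H$,

$$\rho_{\xi_S}=\kappa\sum_ir_{S_i}-\sum_Ac_Ar_A-\sum_{e=AA'\text{ short}}c_e\,r_{A\cup A'},\tag{9}$$

where

$$\kappa=\frac{\lfloor t/2\rfloor}{4t^2}\ge\frac1{12t},\qquad c_e=\frac{\eta_e}{|A||A'|},\qquad c_A=\frac{\sigma^2|A|-\sum_{e\ni A}\eta_e}{|A|(|A|-1)}-\sum_{e\ni A\text{ short}}c_e .$$

All tiles have at least $2^{18}t$ plots, and $1/3\le\sigma^2\le1$. Hence $0\le c_e\le2^{-20}/|A|$ for either end $A$ of $e$, and $0\le c_A\le2/|A|$. So the coefficients $c_A$ and $c_e$ of type $i$ sum to at most $3\sum1/|A|$, where the last sum is over the tiles of type $i$.

At most nine of these tiles are not cells, and they contribute at most $9/N_0\le1/(72t)$ to $\sum1/|A|$. There are at most $b(10\alpha_i+a\lambda_i)/(\alpha_i\beta_i)$ cells of type $i$. By (8), they contribute at most

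$$\frac{2b(10\alpha_i+a\lambda_i)}{(\alpha_i\beta_i)^2}\le\frac{2^{21}p\,(a_i/a+\lambda_i)}{N_i^2}\le\frac{2^{22}}{C_0t}<\frac1{72t}.$$

The coefficients of type $i$ therefore sum to at most $1/(12t)\le\kappa$.

*Step 5: cancellation.* Every set $A$ or $A\cup A'$ of type $i$ in (9) is a translate of a member of $\mathcal S_i$, and $r_\emptyset=0$. Divide the coefficients by $\kappa$ and put any unused mass on $\emptyset$. This gives probability distributions $P_i(S,\cdot)$ on $\mathcal S_i$ such that

$$\rho_{\xi_S}=\kappa\sum_i\Big(r_{S_i}-\sum_{R\in\mathcal S_i}P_i(S,R)\,r_R\Big)\quad\text{on }H.$$

Consider the finite Markov chain that moves from $S$ to $S'$ with probability $\prod_iP_i(S,S_i')$, and let $\nu$ be a stationary distribution. Under $\nu$, the $i$th coordinate has the same law before and after one step. Hence $\sum_S\nu(S)\rho_{\xi_S}=0$ on $H$. Since $\rho_\xi$ is linear in $\xi$, the measure $\sum_S\nu(S)\xi_S$ satisfies Lemma 1. ∎

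**Proof of Theorem 5.** *Upper bounds.* For $X=J_p-M$ and every array,

$$\|B_pXTB_t\|^2\le\|MTB_t\|^2\le(1-1/t)G .$$

Together with (3) and (4), this gives the upper bound in (i).

For the necessity in (ii), suppose that $G\le gp$ along a subsequence, where $g$ is a constant. Lemma 3 and Hölder's inequality give $F\le16L^{1/3}(2^7G)^{2/3}=o(p)$. Take $X=(1-\theta)I_p+\theta(J_p-M)$ with $\theta=1/(1+g)$. Since $\langle u_v,T_w\rangle\ge-1$, every array satisfies

$$\|B_pXTB_t\|^2=\|(1-\theta)B_pT-\theta B_pMTB_t\|^2\le(1-\theta)^2y_0+F+\theta^2(1-1/t)G .$$

Hence $\mathcal E(H)\le g/(1+g)+o(1)$ along the subsequence.

*Lower bounds.* Let $\xi_1$ assign independent uniform treatments to all plots. Let $\xi_2$ do the same, except that each set $W_i$ of Lemma 3 receives a single random treatment. For $0<\delta<1$, apply (3) and (4) to $(1-\delta)\xi_1+\delta\xi_2$. Dropping the nonnegative contribution of the plots outside the $W_i$ under $\xi_2$, we get

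$$p\,\mathcal E(H)\ge\min_{X\in\mathcal X}\{(1-\delta)\Psi_1+\delta\Psi_2\},\qquad\Psi_1=\|B_pX\|^2,\quad\Psi_2=\sum_i|B_pX1_{W_i}|^2.\tag{10}$$

Fix $X\in\mathcal X$. Let $c_w$ be the mean of column $w$ and $\Delta_w$ its sum of squares about the mean, so that $\Psi_1=\sum_w\Delta_w$. Write $c_W$ for the average of $c_w$ over a set $W$. The diagonal entries of $X$ equal 1, so $\sum_w(1-c_w)^2\le\Psi_1$ and $c_\Lambda\ge1-\sqrt{\Psi_1/p}$.

At least $p/4$ plots $w$ satisfy $\min(w_1,a+1-w_1)\ge a/4$ and $\min(w_2,b+1-w_2)\ge b/4$. Choose one, $w^*$, with $\Delta_{w^*}\le4\Psi_1/p$. The entry $X_{vw}$ depends only on $w-v$, and any column $w$ shares at least $p/16$ such differences with column $w^*$. Thus $(c_w-c_{w^*})^2\le32(\Delta_w+\Delta_{w^*})/p$, and

$$\sum_w(c_w-c_\Lambda)^2\le\sum_w(c_w-c_{w^*})^2\le160\,\Psi_1/p .$$

The Cauchy–Schwarz inequality now gives

$$c_W\ge1-\big(1+13|W|^{-1/2}\big)\sqrt{\Psi_1/p}.\tag{11}$$

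The vector $X1_{W_i}$ has mean $|W_i|c_{W_i}$ and vanishes on $V_i$. Therefore

$$\Psi_2\ge\sum_i|V_i||W_i|^2c_{W_i}^2\ge2^{-8}\sum_iN_i^3c_{W_i}^2.\tag{12}$$

If $\Psi_1\le p/784$, then (11) gives $c_{W_i}\ge1/2$ for all $i$, and so $\Psi_2\ge2^{-22}G$ by (12) and Lemma 3. Taking $\delta=1/2$ in (10) proves the lower bound in (i).

For the sufficiency in (ii), fix $\delta$ and put $N_*=8(26/\delta)^2$. If $\Psi_1\ge(1-\delta)^2p$, the expression minimized in (10) is at least $(1-\delta)^3p$. Otherwise (11) gives $c_{W_i}\ge\delta/2$ whenever $N_i\ge N_*$. Since the $W_i$ are disjoint, $\sum_iN_i\le8p$, so the indices with $N_i<N_*$ contribute at most $8N_*^2p$ to $\sum_iN_i^3$. By (12) and Lemma 3,

$$\Psi_2\ge2^{-10}\delta^2\big(2^{-12}G-8N_*^2p\big),$$

which exceeds $p/\delta$ once $G/p$ is large enough. Hence $\liminf\mathcal E(H)\ge(1-\delta)^3$ for every $\delta$. ∎
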